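# Spectral consistency of the general regularization scheme for Koopman operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel approximations of the Koopman operator have to be regularized, and the Tikhonov method, the spectral cut-off and the other methods of the general regularization scheme obey a common bound on the prediction error. We show that they are not equivalent when eigenvalues are computed. For area-preserving Anosov maps of the two-torus and a Matérn kernel, a method recovers the Ruelle–Pollicott resonances of every map if and only if its filter is infinitely differentiable. Every other method, including the spectral cut-off, fails for generic maps in an explicit open set, even with infinite data. A filter of smoothness $\beta$ recovers the resonances of modulus greater than $\kappa^{\beta/2}$, where $\kappa$ is the hyperbolicity rate, and this radius is sharp for every $\beta$. For the spectral cut-off, spurious eigenvalues can accumulate on the whole unit circle.

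*Key words:* Koopman operator, general regularization scheme, Ruelle–Pollicott resonances, spectral pollution.

## 1 Introduction

A main purpose of learning a Koopman operator is to compute its eigenvalues. For a chaotic map the relevant ones are the Ruelle–Pollicott resonances, which govern the decay of correlations [3, 6]. In a reproducing kernel Hilbert space (RKHS) the learning problem is ill-posed, and it is usually stabilized by the Tikhonov method [11] or by the spectral cut-off [15, 19]. Pereverzyev and Solodky [14] treated these methods together, within the general regularization scheme going back to [1]. With $m$ samples and the parameter $\alpha\asymp m^{-1/2}$, they obtained the same prediction bound for all of them. We ask which methods of this scheme also give the right eigenvalues.

Convergence of eigenvalues is known for compact Koopman operators [13], analytic expanding circle maps [2, 20], and small analytic perturbations of linear Anosov maps [5]. For an arbitrary Anosov map, Faure, Roy and Sjöstrand [6, Theorem 5] proved it for an infinitely smooth truncation of high frequencies. To our knowledge, it has not been decided whether this smoothness is needed, and in particular whether the usual sharp truncation converges. Our first contribution is to show that it is needed: every filter that is not $C^\infty$ fails, generically, on one and the same open set of maps. Our second contribution is the sharp radius outside which a filter of finite smoothness is still reliable.

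Section 2 introduces the setting and two tools for perturbing a map. Section 3 describes the regularization scheme and the properties of filters that we use. Section 4 contains the main results, Theorems 4.1–4.3, and their proofs.

## 2 Definitions, notation and concepts

Let $\mathcal X=\mathbb R^2/2\pi\mathbb Z^2$ with normalized Lebesgue measure $\mu$. Unmarked norms and scalar products are those of the complex space $L_2=L_2(\mu)$. We write $e_j(x)=e^{ij\cdot x}$, $\langle j\rangle=(1+|j|^2)^{1/2}$, $(u\otimes v)f=\langle f,v\rangle u$ and $U_hf=f\circ h$. The letter $\gamma$ stands for positive constants that may change from line to line. Eigenvalues are counted with algebraic multiplicity.

Fix $s>1$. The periodic Matérn kernel $\mathsf k(x,y)=\sum_{j\in\mathbb Z^2}\langle j\rangle^{-2s}e_j(x-y)$ generates the Sobolev space $H=H^s$. Its covariance operator is given by $Ce_j=\langle j\rangle^{-2s}e_j$.

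Let $\mathcal A$ be the set of $\mu$-preserving $C^\infty$ Anosov diffeomorphisms of $\mathcal X$. With the $C^\infty$ topology it is a Baire space. For $T\in\mathcal A$ with stable and unstable bundles $E^s,E^u$, let $\kappa=\kappa(T)<1$ be the infimum of all $\theta$ such that
$$\|DT^n|_{E^s}\|+\|DT^{-n}|_{E^u}\|=O(\theta^n).$$
The Koopman operator $K=K_T=U_T$ is unitary on $L_2$ and bounded on $H$.

**Assumption 2.1.** *The points $\mathsf x_1,\mathsf x_2,\dots$ are i.i.d. with law $\mu$, and $\mathsf y_i=T(\mathsf x_i)$.*

The empirical covariance and cross-covariance operators on $H$ are
$$C_mf=\frac1m\sum_{i\le m}f(\mathsf x_i)\mathsf k(\mathsf x_i,\cdot),\qquad C_m^Tf=\frac1m\sum_{i\le m}f(\mathsf y_i)\mathsf k(\mathsf x_i,\cdot)=C_mKf .$$

The resolvent $(z-K)^{-1}:C^\infty\to\mathcal D'$ continues meromorphically from $|z|>1$ to $\mathbb C\setminus\{0\}$. Its poles are the *resonances*, and the multiplicity of a resonance is the rank of the residue. Only finitely many lie outside any disc centred at $0$.

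**Proposition 2.1.** [6, Lemma 2, the remarks following it, and Theorem 1] *Let $T\in\mathcal A$, $b>0$, $\theta>\kappa^b$ and $0<\varepsilon<1/2$. There is an invertible elliptic pseudodifferential operator $W$ of type $(1-\varepsilon,\varepsilon)$, whose variable order takes values in $[-b,b]$, such that on $L_2$*
$$WKW^{-1}=K_0+K_1,\qquad \|K_0\|\le\theta,\qquad K_1\ \text{is compact}.$$
*The eigenvalues of this operator in $|z|>\theta$ are the resonances.*

Let $\mathcal U$ be the set of $T\in\mathcal A$ with the following properties:

(a) $\|DT|_{E^s}\|<1$ and $\|DT^{-1}|_{E^u}\|<1$ everywhere, in the Euclidean metric;

(b) the sets of directions $\{E^s(x):x\in\mathcal X\}$ and $\{E^u(x):x\in\mathcal X\}$ contain a common arc.

These two sets are connected and depend continuously on $T$, so $\mathcal U$ is open. It is also nonempty. Conjugate any $T\in\mathcal A$ by an area-preserving twist through the angle $4\pi$ supported in a small disc. Both bundles then take every direction, and all high iterates of the new map lie in $\mathcal U$.

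The operator $K_T$ moves positions and frequencies according to
$$F_T(x,\xi)=\big(T^{-1}x,\ DT(T^{-1}x)^\top\xi\big).$$
Since $|\det DT|=1$, the map $F_T$ contracts the normals to $E^u$, and $F_T^{-1}$ contracts the normals to $E^s$, by the factors in (a).

We perturb maps as follows. Consider an affine map $x\mapsto Bx+b$ with $\det B=1$, in coordinates centred at a given point, and suppose that $\delta=\|B-I\|+|b|/\ell$ is small. This map is the time-one map of a quadratic Hamiltonian. Cutting off the Hamiltonian gives an area-preserving diffeomorphism $h$ that equals the affine map on the ball of radius $3\ell$, equals the identity outside the ball of radius $4\ell$, and satisfies $\|h-\mathrm{id}\|_{C^r}\le\gamma_r\delta\ell^{-r}$. We call $h$ the *$\ell$-localization* of the affine map.

**Proposition 2.2.** *Let $V\subset\mathcal U$ be open and nonempty. Suppose that on $V$ we have $\|DT^{\pm1}\|<\Lambda$ and that the norms in (a) are less than $\kappa_0<1$. For each integer $M\ge2$ there are $z_0\in\mathcal X$, a unit vector $\vartheta$, numbers $\eta,\rho>0$, an integer $n_0$ and a compact set $V'\subset V$ with the following property.*

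*Let $n$ be a large multiple of $n_0$, let $|z-z_0|<\eta$, and let $\vartheta'$ be a unit vector with $|\vartheta'-\vartheta|<\eta$. Then for some $T'\in V'$ there is an orbit $(x_j,\xi_j)_{j=0}^n$ of $F_{T'}$ such that*
$$x_0=x_n+z,\qquad \xi_0=\xi_n=\vartheta',\qquad \Lambda^{-n}\le|\xi_j|\le\kappa_0\quad(0<j<n),$$
$$|x_i-x_j|\ge\rho\Lambda^{-n/M}\quad(i\ne j).$$

*Proof.* Take $T\in V$ and put $S=T^{-1}$. The leaves $W^s,W^u$ below are those of $S$, while $E^s,E^u$ still refer to $T$. We use shadowing, the density of leaves, and the fact that a stable and an unstable leaf meet in a nonempty countable set [10, Chapter 18].

Choose periodic points $p_1,\dots,p_M$ on distinct orbits and points $y_i\in W^u(p_i)\cap W^s(p_{i+1})$, $0<i<M$. The leaf $W^s(p_1)$ is connected and dense, so $E^u$ takes on it all its values with at most two exceptions. The same holds for $E^s$ on $W^u(p_M)$. By (b), uncountably many directions have the form
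$$E^u(y_0)=E^s(y_M),\qquad y_0\in W^s(p_1),\quad y_M\in W^u(p_M).$$
After discarding countably many, we may assume that $y_0,\dots,y_M$ are nonperiodic and lie on distinct orbits. Let $\vartheta$ be a unit normal to this direction, and put $z_0=y_0-y_M$.

Let $L$ be a large common multiple of the periods and $n=2ML$. The points $S^{j-2iL}y_i$, where $-L\le j-2iL<L$ and $0\le j\le n$, form a pseudo-orbit whose jumps tend to zero as $L\to\infty$. It is shadowed within $o(1)$ by an orbit $x_0,\dots,x_n$.

Each of the points $Sy_0,y_0,\dots,y_M$ occurs once in the pseudo-orbit and is isolated in the closure of the union of all these pseudo-orbits. Hence there is a small $\rho>0$, independent of $L$, such that $|x_i-x_j|\ge10\rho$ whenever $i\in\{1\}\cup2L\mathbb Z$ and $j\ne i$. Any pair $i<j$ is brought to this form by fewer than $2L$ applications of $T$. This gives the separation $10\rho\Lambda^{-2L}$.

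Choose unit vectors $\xi^-\perp E^u(x_0)$ and $\xi^+\perp E^s(x_n)$ that tend to $\vartheta$, and put $\xi_j=F_T^j\xi^-+F_T^{j-n}\xi^+$. Then $\xi_0,\xi_n\to\vartheta$. For some $\kappa_1<\kappa_0$ we have $|\xi_j|\le\kappa_1^j+\kappa_1^{n-j}\le\kappa_0$ when $0<j<n$ and $n$ is large.

Finally, replace $x_0$ by $x_n+z$, and replace $\xi_0,\xi_n$ by $\vartheta'$. This creates errors $O(\eta)+o(1)$ in the first and last steps only. They are removed by taking $T'=T\circ h$, where $h$ consists of two $\rho$-localizations centred at $x_1$ and $x_n$. Since $\rho$ is fixed, these maps lie in a compact subset of $V$ when $\eta$ is small. The lower bound on $|\xi_j|$ follows from $\|DT'^{-1}\|<\Lambda$. □

Let $N$ be a large parameter. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. Fix a real function $a\in C_c^\infty(\mathbb R^2)$ with $a(0)\ne0$ and $\int a^2=1$. For $\frac12N^{2/3}\le\Delta\le2N^{2/3}$ define the wave packets
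$$u_{x,\xi}=\sum_{j\in\mathbb Z^2}\Delta^{-1}a\Big(\frac{j-\xi}{\Delta}\Big)e_j(\cdot-x).$$
Their norms tend to $1$. By Poisson summation they decay rapidly away from $x$, on the scale $1/\Delta$.

The next statement shows that averaging over small perturbations of $T$ can isolate a single transition between packets. The cost of this averaging depends only on the first derivatives of $T$.

**Proposition 2.3.** *Let $T$ range over a compact subset of $\mathcal A$ on which $\|DT^{\pm1}\|\le\Lambda$. Let $(x',\xi')=F_T(x,\xi)$, $N^{0.94}\le|\xi'|\le2N$ and $N^{-1/10}\le\ell\le1/2$. For large $N$ there is a complex measure $\nu$, of total mass zero and total variation at most $\Gamma=\Gamma(\Lambda)$, such that*
$$\int U_hK_T\,d\nu(h)=u_{x',\xi'}\otimes u_{x,\xi}$$
*up to an operator of negligible norm. The measure is carried by area-preserving diffeomorphisms $h$ supported in $B(x',4\ell)$ with $\|h-\mathrm{id}\|_{C^r}\le\gamma_rN^{-1/4}\ell^{-r}$ for all $r$.*

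*Proof.* Use orthonormal coordinates in which $x'=0$ and $\xi'=(R,0)$. Up to negligible errors, packets can be regarded as functions on $\mathbb R^2$. We write $f(y)=\int\hat f(\zeta)e^{i\zeta\cdot y}d\zeta$, so that $\langle f,v\rangle=\int\hat f\,\overline{\hat v}$. Put $u=u_{x',\xi'}$ and $v=K_Tu_{x,\xi}$.

Since $N\Delta^{-2}\to0$, Taylor's formula for $T$ gives $\hat v(\zeta)=\Delta^{-1}a_1((\zeta-\xi')/\Delta)$, where $a_1-a\circ DT(x')^{-\top}\to0$ in the Schwartz space. So each Schwartz seminorm of $a_1$ is eventually bounded in terms of $\Lambda$ alone. With negligible error we cut $a_1$ off to the ball of radius $N^{1/100}$.

Let $h_0$ be the $\ell/4$-localization of the translation by $(\pi/R,0)$. Define $\tilde v$ by dividing $\hat v$ by $e^{-i\pi\zeta_1/R}-1$, which is $-2+o(1)$ on its support. The corresponding profile $\tilde a$ has the same properties as $a_1$, and $(U_{h_0}^*-I)\tilde v=v$ up to a negligible error.

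Now put
$$B_\omega=\begin{pmatrix}1+\omega_1&\omega_2\\0&(1+\omega_1)^{-1}\end{pmatrix},$$
and define $w$ by
$$\int w(\omega,b)e^{i\zeta\cdot b}\,db=\zeta_1^2\,\hat u(B_\omega^\top\zeta)\,\overline{\hat{\tilde v}(\zeta)} .$$
For $\zeta_1>0$, the map $\omega\mapsto B_\omega^\top\zeta$ is a bijection from $\{\omega_1>-1\}$ onto the right half-plane, with Jacobian $\zeta_1^2$. Therefore
$$\iint f(B_\omega y+b)\,w(\omega,b)\,db\,d\omega=\langle f,\tilde v\rangle\,u(y).\tag{2.1}$$

In the variables $\zeta=\xi'+\Delta\zeta'$, $\omega=\Delta\omega'/R$, $b=b'/\Delta$, the density of $w\,db\,d\omega$ is, up to a constant, the Fourier transform in $\zeta'$ of
$$(\zeta_1/R)^2\,a(\omega'+B_\omega^\top\zeta')\,\overline{\tilde a(\zeta')}.$$
This function is uniformly Schwartz in $(\omega',\zeta')$. Hence $\|w\|_{L_1}$ is bounded in terms of $\Lambda$, and the part $|b|>N^{-1/2}$ is negligible. We discard that part. On the support of $w$ we also have $|\omega|\le N^{-1/4}$.

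Let $h_{\omega,b}$ be the $\ell$-localization of $y\mapsto B_\omega y+b$. For every $f\in L_2$, the function $(U_{h_0}-I)f$ is supported in $B(0,\ell)$, so $h_{\omega,b}$ acts on it exactly as the affine map does. By (2.1), up to negligible errors,
$$\iint U_{h_{\omega,b}}(U_{h_0}-I)\,w\,db\,d\omega=u\otimes(U_{h_0}^*-I)\tilde v=u\otimes v .$$
The left-hand side defines a measure $\nu$ of mass zero and variation at most $2\|w\|_{L_1}$. It remains to note that $(u\otimes v)K_T=u\otimes u_{x,\xi}$. □

## 3 General regularization scheme

We consider the methods $g_\alpha(t)=\varphi(t/\alpha)/t$, $0<\alpha\le1$, generated by a *filter* $\varphi$.

**Assumption 3.1.** *The function $\varphi:[0,\infty]\to[0,1]$ is nondecreasing, $\varphi(0)=0$ and $\varphi(\infty)=1$. Both $\varphi(t)$ and $\varphi(1/t)$ are $C^\infty$ on some interval $[0,t_*]$, $t_*>0$.*

Such a method satisfies the conditions of the general scheme in [14] and has qualification at least $1$. Its *smoothness* $\beta\in[0,\infty]$ is the supremum of those $\beta'$ for which $\varphi\in C^{\beta'}_{\rm loc}(0,\infty)$. We put $\beta=0$ if $\varphi$ is discontinuous. The standard examples are:

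| Method | $\varphi(t)$ | Qualification | Smoothness |
|---|---|---|---|
| Tikhonov, iterated $r\ge1$ times | $1-(1+t)^{-r}$ | $r$ | $\infty$ |
| Asymptotic regularization | $1-e^{-t}$ | $\infty$ | $\infty$ |
| $g_\alpha(t)=1/\max(t,\alpha)$ | $\min(t,1)$ | $\infty$ | $1$ |
| Spectral cut-off | $\mathbf 1_{[1,\infty]}(t)$ | $\infty$ | $0$ |

Assumptions 2.1 and 3.1 are in force from now on. The estimator of [14] and its infinite-data version are
$$\hat K^m_\alpha=g_\alpha(C_m)C_m^T=\varphi(C_m/\alpha)K,\qquad K_\alpha=\Psi K,\quad \Psi=\varphi(C/\alpha).$$
Put
$$N=\alpha^{-1/(2s)},\qquad \psi(v)=\varphi(e^{-2sv}).$$
Then $\Psi$ is the Fourier multiplier $\psi(\log(\langle j\rangle/N))$. Its norm is at most $1$, and its trace norm satisfies $\|\Psi\|_1\le\gamma N^2$. For the spectral cut-off, $K_\alpha$ is the Fourier–Galerkin approximation with frequencies $\langle j\rangle\le N$.

The operator $K_\alpha$ gains $2s$ derivatives. Its generalized eigenvectors with nonzero eigenvalue are therefore smooth, and its nonzero eigenvalues are the same on $H$, on $L_2$ and on $W^{-1}L_2$.

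Call $\alpha$ *regular* if $\varphi$ is continuous at all the points $\langle j\rangle^{-2s}/\alpha$. All but countably many $\alpha$ are regular.

**Proposition 3.1.** *For regular $\alpha$, almost surely $\|\hat K_\alpha^m-K_\alpha\|_{H\to H}\to0$ as $m\to\infty$. Hence the nonzero eigenvalues converge with multiplicity.*

*Proof.* By the law of large numbers, $C_m\to C$ in norm. The function $\varphi(\cdot/\alpha)$ is continuous at each point of the spectrum of $C$. For each $\varepsilon>0$ it is therefore within $\varepsilon$ of a continuous function on a neighbourhood of that spectrum, and this neighbourhood eventually contains the spectrum of $C_m$. □

As is customary [12], we first let $m\to\infty$ and then $\alpha\to0$. We say that a method *recovers the resonances of $T$ in $|z|>r$* if every closed disc in this region whose boundary contains no resonance contains, for all small regular $\alpha$, as many eigenvalues of $K_\alpha$ as resonances. The method is *spectrally consistent for $T$* if this holds with $r=0$.

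A smooth filter almost commutes with the weight $W$. The proof uses the standard device of symbol smoothing (see [18]).

**Proposition 3.2.** *Let $0<2b<\beta$. If $\varepsilon$ in Proposition 2.1 is small enough, then $\|W\Psi W^{-1}-\Psi\|\to0$ as $\alpha\to0$.*

*Proof.* Choose a noninteger $\beta'<\beta$ and $\rho\in(0,1)$ with $\beta'(1-\rho)>2b$. Let $\varepsilon<\min(\rho,1-\rho)$. By Assumption 3.1, $\psi$ has finite $C^{\beta'}(\mathbb R)$ norm. Take $\chi\in C_c^\infty(\mathbb R)$ with integral $1$ and vanishing moments of orders $1,\dots,\lfloor\beta'\rfloor$. Write $\Psi=\Psi^\sharp+\Psi^\flat$, where $\Psi^\sharp$ has the symbol
$$\int\psi\big(\log(\langle\xi\rangle/N)-\langle\xi\rangle^{\rho-1}v\big)\chi(v)\,dv .$$
After a change of variables the derivatives fall on $\chi$, which shows that this symbol is bounded in $S^0_{\rho,0}$, uniformly in $N$. By Taylor's formula, the symbol of $\Psi^\flat$ is $O(\langle\xi\rangle^{-\beta'(1-\rho)})$. Now
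$$E_\alpha:=W\Psi W^{-1}-\Psi=[W,\Psi^\sharp]W^{-1}+W\Psi^\flat W^{-1}-\Psi^\flat .$$
By the symbolic calculus of type $(\rho,\varepsilon)$ on the flat torus, the first term has order $-(\rho-\varepsilon)$. The other two gain at least $\beta'(1-\rho)-2b$ derivatives. So $E_\alpha:H^{-\eta}\to L_2$ is uniformly bounded for some $\eta>0$. Also $E_\alpha e_j\to0$ for every $j$, because $\Psi\to I$ on $C^\infty$. Splitting into low and high frequencies gives the claim. □

A nonsmooth filter, in contrast, moves a polynomially small part of a packet to any prescribed place. For such a filter we rescale $\alpha$ so that the smallest point of the singular support of $\psi$ is $0$. Then $\psi$ is smooth on $(-\infty,0)$, and it is positive there by monotonicity.

**Proposition 3.3.** *Let $\beta<\infty$ and $1/2<\kappa_0<1$. There is $A=A(\varphi,\kappa_0)$ with the following property. For all $z_0\in\mathcal X$, unit vectors $\vartheta$ and $\eta>0$, there are arbitrarily small regular $\alpha$, and $z,\xi$ depending on $\alpha$, such that*
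$$|z-z_0|<\eta,\qquad \big|\xi/|\xi|-\vartheta\big|<\eta,\qquad \kappa_0^{1/4}\le|\xi|/N\le\kappa_0^{-1/4},$$
*and, with $\Delta=|\xi|^{2/3}$,*
$$|\langle\Psi u_{x,\xi},u_{x+z,\xi}\rangle|\ge N^{-A}\quad\text{for all }x.\tag{3.1}$$
*For the spectral cut-off this holds for all sufficiently small $\alpha$.*

*Proof.* For a Fourier multiplier $p$ in place of $\Psi$, the scalar product in (3.1) equals
$$G_p(z)=\sum_jp(j)\,\Delta^{-2}a^2\big((j-\xi)/\Delta\big)e^{ij\cdot z}.$$
Fix a real $\chi\in C_c^\infty$ that equals $1$ near $0$ and is supported in $|v|<\frac15|\log\kappa_0|$. Since $\chi\psi\notin C^\infty$, there are $b$ and arbitrarily large $\tau$ with $|\int\chi\psi e^{i\tau v}dv|\ge\tau^{-b}$.

Fix a lift $\tilde z\in\mathbb R^2\setminus\{0\}$ of $z_0$ whose direction is within $\eta/2$ of $\vartheta$. Let $\xi$ be a lattice point nearest to $\tau\tilde z/|\tilde z|^2$, and put $w(\zeta)=\log(\langle\zeta\rangle/\langle\xi\rangle)$. Integrating the multipliers $\Psi$ with $N=\langle\xi\rangle e^{-v}$ against $\chi(v)e^{i\tau v}dv$ gives the multiplier
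$$p(\zeta)=e^{-i\tau w(\zeta)}c(w(\zeta)),\qquad c(w)=\int\psi(v)\chi(v-w)e^{i\tau v}dv .$$
The derivatives of $c$ are bounded uniformly in $\tau$, and $|c(0)|\ge\tau^{-b}$. Looking at the Fourier coefficient $j=\xi$, we find
$$\sup|G_p|\ge a(0)^2\Delta^{-2}\tau^{-b}.$$
On the frequency support of the packet, $\tau\nabla w=\tilde z+o(1)$. Poisson summation and integration by parts then show that $G_p(z)$ is negligible for $|z-z_0|\ge\eta$. So the supremum is attained in $|z-z_0|<\eta$. Hence (3.1) holds, with $A=b+2$, for a set of $v$ of positive measure, and therefore for a regular $\alpha$.

For the cut-off we may assume, decreasing $\eta$, that $\vartheta$ has irrational slope. Take $\xi=N\vartheta$ and a nearest lattice point $j_N$. It suffices to show that $\Delta^2G_\Psi$ cannot tend to zero uniformly on $B(z_0,\eta)$ along a sequence $N\to\infty$.

Suppose it does. The Fourier coefficients of $a(0)^{-2}\Delta^2e_{-j_N}G_\Psi$ are uniformly bounded. Along a subsequence they converge to the indicator of a half-plane $\{l:l\cdot\vartheta<t_0\}$, with a possible exception on its boundary. The limiting distribution vanishes on the ball, and so does its product with any $e_k$. Thus, for a test function $f$ supported in the ball, the sum of $\hat f(-l)$ over $\{l\cdot\vartheta<t\}$, with a possible boundary term, vanishes for a dense set of $t$. Letting $t\to0$ from both sides gives $\hat f(0)=0$, which is false in general. So (3.1) holds with $A=2$. □

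## 4 Main results

We begin with the sufficient condition.

**Theorem 4.1.** *A method of smoothness $\beta>0$ recovers the resonances of every $T\in\mathcal A$ in $|z|>\kappa(T)^{\beta/2}$. If $\beta=\infty$, it is spectrally consistent.*

*Proof.* Given $\theta>\kappa^{\beta/2}$, choose $b<\beta/2$ with $\kappa^b<\theta$. By Propositions 2.1 and 3.2,
$$WK_\alpha W^{-1}=\Psi K_0+L_\alpha,\qquad L_\alpha=\Psi K_1+E_\alpha(K_0+K_1).$$
Here $\|\Psi K_0\|\le\theta$ and $\Psi K_0\to K_0$ strongly. The operators $L_\alpha$ are compact and tend to $K_1$ in norm. For $|z|>\theta$,
$$z-WK_\alpha W^{-1}=(z-\Psi K_0)\big(I-(z-\Psi K_0)^{-1}L_\alpha\big).$$
The first factor is invertible. The second converges in norm, locally uniformly in $z$, to $I-(z-K_0)^{-1}K_1$. The operator Rouché theorem [7] completes the proof. □

This argument also shows that $W(z-K_\alpha)^{-1}W^{-1}$ is uniformly bounded, for small $\alpha$, on compact subsets of $|z|>\theta$ that contain no resonance.

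**Theorem 4.2.** *Suppose that $\varphi\notin C^\infty(0,\infty)$. For every $T$ in a residual subset of $\mathcal U$ there is $r>0$ such that*
$$\limsup_{\alpha\to0,\ \alpha\ \mathrm{regular}}\#\{\text{eigenvalues of }K_\alpha\text{ in }|z|>r\}=\infty .$$
*For the spectral cut-off, the same holds along any sequence $\alpha_i\to0$ fixed in advance, with a residual set depending on the sequence.*

*Proof.* Let $\mathcal N$ be the set of regular $\alpha$, or the given sequence. Order the eigenvalues $\lambda_i$ of a trace class operator $Q$ by decreasing modulus, adding zeros if necessary. For $n=Jq$ put
$$P(Q)=\sum_{i_1<\dots<i_J}(\lambda_{i_1}\cdots\lambda_{i_J})^q .$$
By Newton's identities, $P$ is a polynomial in $\operatorname{tr}Q^q,\dots,\operatorname{tr}Q^{Jq}$. It is homogeneous of degree $n$ in $Q$. Its only term with a single trace is $\pm J^{-1}\operatorname{tr}Q^n$.

Cover $\mathcal U$ by countably many open sets $V_0\subset\mathcal U$, on each of which the bounds of Proposition 2.2 hold with fixed $\Lambda$ and $\kappa_0>1/2$. It suffices to work in one $V_0$. Put $c_1=1/(20\log\Lambda)$.

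*Claim.* There is $A_1$ such that, for every nonempty open $V\subset V_0$ and every $J$, there are arbitrarily small $\alpha\in\mathcal N$, integers $n=Jq=c_1\log N+O(1)$ and maps $T\in V$ with
$$|P(\Psi K_T)|\ge N^{-A_1}.\tag{4.1}$$
It is essential that $A_1$ depends on neither $V$ nor $J$.

*Step 1: a closed chain of packets.* Shrinking $V$, we may assume that it is open in the $C^M$ topology for some $M\ge2$. Apply Proposition 2.2 with this $M$, and then Proposition 3.3 with the resulting $z_0,\vartheta,\eta$. Choose a multiple $n$ of $n_0J$ with $n=c_1\log N+O(1)$. Multiply the frequencies of the orbit by $|\xi|$. We obtain $T'\in V'$ and an orbit with
$$x_0=x_n+z,\qquad \xi_0=\xi_n=\xi,\qquad N^{0.94}\le|\xi_j|\le\kappa_0^{3/4}N\quad(0<j<n).$$
The points $x_j$ are $10\ell$-separated, where $\ell\asymp N^{-1/(20M)}$. Put $u_j=u_{x_j,\xi_j}$.

For $0<j<n$, the multiplier $\Psi$ is smooth on the frequency support of $u_j$, so $\Psi u_j$ decays rapidly away from $x_j$. With $c=\frac12\psi(\frac12\log\kappa_0)>0$ we get
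$$\langle\Psi u_j,u_j\rangle\ge c,\qquad \langle\Psi u_j,u_i\rangle\ \text{is negligible}\qquad(0<j<n,\ i\ne j).\tag{4.2}$$
By (3.1), $|\langle\Psi u_n,u_0\rangle|\ge N^{-A}$.

*Step 2: averaging.* Proposition 2.3 gives measures $\nu_1,\dots,\nu_n$ such that $D_j=\int U_h\,d\nu_j(h)$ satisfies $D_jK_{T'}=u_j\otimes u_{j-1}$ up to a negligible error. Take $h_j$ in the support of $\nu_j$ and put $T_h=T'\circ h_1\circ\dots\circ h_n$. The $h_j$ have disjoint supports and are $O(N^{-1/5})$-close to the identity in $C^M$. Hence $T_h\in V$ for large $N$, and
$$K_{T_h}=K_{T'}+\sum_{j=1}^n(U_{h_j}-I)K_{T'} .$$

Expand $P(\Psi K_{T_h})$ and integrate it against $\nu_1\otimes\dots\otimes\nu_n$. Each $\nu_j$ has mass zero, so only terms containing every $h_j$ survive. Since $P$ has degree $n$, each $h_j$ then occurs exactly once. The integral is therefore the coefficient of $\epsilon_1\cdots\epsilon_n$ in $P(\Psi\sum\epsilon_jD_jK_{T'})$, that is,
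$$2^{-n}\sum_{\epsilon\in\{\pm1\}^n}\epsilon_1\cdots\epsilon_n\,P\Big(\Psi\sum_j\epsilon_jD_jK_{T'}\Big).\tag{4.3}$$

The operators $D_j$ act in disjoint balls, so $\|\sum\epsilon_jD_j\|\le\Gamma$. Since $n=O(\log N)$ and $\|\Psi\|_1\le\gamma N^2$, negligible changes of the operators change (4.3) negligibly. We may thus replace $D_jK_{T'}$ by $u_j\otimes u_{j-1}$. The resulting operator has the same nonzero eigenvalues as the matrix
$$\big(\epsilon_j\langle\Psi u_j,u_{i-1}\rangle\big)_{i,j=1}^n .$$
This matrix has bounded norm, and we may likewise delete its negligible entries listed in (4.2).

In the graph of the remaining matrix, the only edge leaving $j<n$ goes to $j+1$. Every closed path therefore visits $n$, and a product of two or more traces is divisible by $\epsilon_n^2$. Only the full cycle in $\operatorname{tr}Q^n$ contributes to (4.3), which consequently equals
$$\pm q\,\langle\Psi u_n,u_0\rangle\prod_{j=1}^{n-1}\langle\Psi u_j,u_j\rangle$$
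up to a negligible error. The product measure has variation at most $\Gamma^n$, and we may assume $\Gamma\ge1$. So some $T_h$ satisfies (4.1) with $A_1=A+c_1\log(\Gamma/c)+1$. This proves the Claim.

*Step 3: category.* The map $T\mapsto\Psi K_T$ is norm continuous, because $\Psi$ is compact. Hence the sets
$$Z(J,r)=\{T\in V_0:\ |\lambda_J(\Psi K_T)|\le r\ \text{ for all }\alpha\in\mathcal N\}$$
are closed in $V_0$. Suppose the conclusion of the theorem fails for $T\in V_0$. Then for every $r>0$ we have $T\in Z(J,r)$ for some $J$; for $\alpha$ bounded away from zero this uses $\sum|\lambda_i|\le\|\Psi\|_1$. Put
$$r_0=e^{-2(A_1+1)/c_1},\qquad r_J=e^{-J(A_1+2J+1)/c_1}.$$
All such $T$ belong to the countable union of the closed sets $Z(J/2,r_0)\cap Z(J',r_J)$, with $J$ even and $J'\ge1$.

On one of these sets, split the sum defining $P$ according to whether $i_J\le J'$. Since all $|\lambda_i|\le1$, for $n=Jq=c_1\log N+O(1)$ we get
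$$|P(\Psi K_T)|\le2^{J'}r_0^{n/2}+r_J^{\,q-1}\|\Psi\|_1^J=O(N^{-A_1-1}).$$
By the Claim, the set has empty interior. The union is therefore meagre. □

Since $\mathcal U$ is a nonempty Baire space, the two theorems give the classification.

**Corollary 4.1.** *A method is spectrally consistent for every $T\in\mathcal A$ if and only if $\varphi\in C^\infty(0,\infty)$.*

We next show that the radius in Theorem 4.1 cannot be decreased. For $\beta\ge0$, consider a filter such that
$$\varphi(t)=0\ \ (t<1),\qquad \varphi(t)=(t-1)^\beta\phi(t)\ \ (t\ge1),\qquad \varphi(t)=1\ \text{ for large }t,\tag{4.4}$$
where $\phi\in C^\infty[1,\infty)$ and $\phi(1)>0$. It has smoothness $\beta$. The spectral cut-off is the case $\beta=0$, $\phi=1$.

**Theorem 4.3.** *For every filter (4.4) there are a map $T\in\mathcal A$, smoothly conjugate to a linear map, and regular parameters $\alpha_p\to0$ with the following property. The only resonance of $T$ is $1$, but every point of the circle $|z|=\kappa(T)^{\beta/2}$ is a limit of eigenvalues of $K_{\alpha_p}$.*

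*Proof. Step 1: the map.* Put $\sigma=\sqrt2$. Let $B$ be a high power of $\left(\begin{smallmatrix}3&2\\4&3\end{smallmatrix}\right)$, with leading eigenvalue $\lambda$. The forms $X(k)=\sigma k_1+k_2$ and $Y(k)=\sigma k_1-k_2$ satisfy
$$X(Bk)=\lambda X(k),\qquad Y(Bk)=\lambda^{-1}Y(k),\qquad |X(k)Y(k)|\ge1\quad(k\in\mathbb Z^2\setminus\{0\}).\tag{4.5}$$
For $0<t<2\pi$ and $\theta\notin\mathbb Z$ let
$$\mathcal L(t,\theta)=\sum_{\nu\in\mathbb Z}e^{2\pi i\nu\theta}\big(i(t+2\pi\nu)\big)^{-1-\beta}.$$
For $\beta=0$ the sum is symmetric and equals $e^{-i\{\theta\}t}/(1-e^{-it})$. The function $\mathcal L$ and its $t$-derivatives are locally bounded, uniformly in $\theta$. It is unbounded as $t\to0$, so we can fix $t_0$ with $\mathcal L(t_0,\frac12)\ne0$.

Let $I_+$ and $I_-$ be intervals of small length $\delta$, centred at $0$ and $t_0$. Choose a smooth $f$ such that
$$f(y+2\pi)=f(y)+2\pi,\qquad |f'-1|\le\sigma,\qquad f'=1\mp\sigma\ \text{ on }I_\pm,$$
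and such that all level sets of $f'$ outside $I_+\cup I_-$ are null. Put
$$\Phi(x)=(x_1+f(x_2),x_2),\qquad T=\Phi^{-1}\circ B^\top\circ\Phi .$$
Then $\kappa=1/\lambda$. As for the linear map, the only resonance is $1$, and it is simple.

The vectors $k_*=B^{-p}(1,0)$ and $l_*=B^p(1,0)$ have the same first coordinate $a_p=(\lambda^p+\lambda^{-p})/2$. Define $\alpha_p$ by
$$N=\langle(a_p,\,a_p+\tfrac12)\rangle .$$
Then $N\asymp\lambda^p$ and $N^2\in\mathbb Z+\frac14$, so $\alpha_p$ is regular.

We shall choose $\delta$ small, then a number $L$ large, then $\lambda$ large, and finally let $p\to\infty$. The constants $\gamma$ are independent of all four.

*Step 2: reduction to a return operator.* We work on functions of mean zero. The operator $K_\alpha$ is unitarily equivalent to $QK_B$, where $Q=U_\Phi^{-1}\Psi U_\Phi$ and $K_Be_k=e_{Bk}$.

Let $\Pi_0$ and $\Pi_1$ be the projections onto the frequencies $|k|\le\varepsilon N$ and $\varepsilon N<|k|\le N/\varepsilon$. By nonstationary phase, $U_\Phi^{\pm1}$ increases frequencies by at most a bounded factor, up to negligible errors. Thus, for a small $\varepsilon$ depending only on the filter and $s$,
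$$Q=\Pi_0+\Pi_1Q\Pi_1$$
up to a negligible error.

For $k$ in the annulus, let $n(k)$ be the least $n\ge1$ with $|B^nk|>\varepsilon N$, and put $k^+=B^{n(k)}k$. Let $Z_-$ be the set of $k$ for which $k^+$ also lies in the annulus, and let $Z_+$ be the set of these $k^+$. For large $\lambda$, (4.5) gives
$$|X(k)|,\ |Y(k^+)|\le\gamma N/\lambda,\qquad |X(k^+)|,\ |Y(k)|\asymp N,\qquad n(k)\le2p\qquad(k\in Z_-).$$
Also $k_*^+=l_*$, $n(k_*)=2p$ and $(\Pi_0K_B)^{2p+2}=0$.

Let $D:\ell_2(Z_+)\to\ell_2(Z_-)$ be the corresponding block of $Q$, and put $S(z)e_k=z^{-n(k)}e_{k^+}$. Then $S(z)$, extended by zero, equals $\Pi_1K_B(z-\Pi_0K_B)^{-1}\Pi_1$. Factoring out $I-z^{-1}\Pi_0K_B$ gives
$$\det\big(I-z^{-1}(\Pi_0+\Pi_1Q\Pi_1)K_B\big)=\det\big(I-DS(z)\big).\tag{4.6}$$

*Step 3: the operator $D$.* The operator $Q$ preserves the first frequency coordinate $a$, so $D$ splits into blocks with $|a|\asymp N$. The block $-a$ is the complex conjugate of the block $a$. Let $a>0$.

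Let $v_\pm(y)$ be unit vectors in this block, with frequencies from $Z_\pm$. These frequencies are $\pm\sigma a+O(N/\lambda)$. Put $V_\pm=e^{iaf}v_\pm$. Up to negligible errors, the frequencies of $V_+$ are at least $3a/4$, and those of $V_-$ are at most $5a/4$. In computing $\langle Dv_+,v_-\rangle$ we may therefore multiply the symbol of $\Psi$ at $(a,j)$ by a fixed smooth function of $j/a$ that equals $1$ on $[\frac34,\frac54]$ and is supported in $(\frac23,\frac43)$. If $\mathcal K_a$ is the resulting convolution kernel, then up to a negligible error
$$\langle Dv_+,v_-\rangle=\int\mathcal K_a(t)\,\langle V_+(\cdot-t),V_-\rangle\,\frac{dt}{2\pi}.$$

Let $\chi$ be a smooth periodic function that equals $1$ near $0$ and is supported where $\sup_y|f'(y-t)-f'(y)|\le1$. It vanishes on $I_--I_+$. On its support the inner scalar product is negligible by nonstationary phase, since $v_+(\cdot-t)\overline{v_-}$ has frequencies $2\sigma a+O(N/\lambda)$. So $\mathcal K_a$ may be replaced by $(1-\chi)\mathcal K_a$.

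Call the block *active* if $\langle(a,j_a)\rangle=N$ for some real $j_a\in[a/2,3a/2]$. This $j_a$ is never an integer. In an inactive block the symbol is smooth on the scale $N$, and $(1-\chi)\mathcal K_a$ is negligible. In an active block the symbol is $N^{-\beta}(j_a-j)_+^\beta w_a(j/N)$, with $w_a$ bounded in $C_c^\infty$. Its Fourier integral is
$$N^{-\beta}e^{ij_at}\Big(\Gamma(1+\beta)\,w_a(j_a/N)\,(it)^{-1-\beta}+O\big(N^{-1}|t|^{-2-\beta}\big)\Big),$$
where $\Gamma$ is Euler's function. Poisson summation gives, for $0<t<2\pi$,
$$N^\beta(1-\chi)\mathcal K_a=e^{ij_at}\omega_a(t)+O(N^{-1}),\qquad \omega_a=(1-\chi)\,\Gamma(1+\beta)\,w_a(j_a/N)\,\mathcal L(\cdot,j_a).$$

We now replace $V_\pm$ by $\mathbf 1_{I_\pm}V_\pm$. The Fourier coefficients of $e^{ij_at}\omega_a$ are $O(\langle j-j_a\rangle^{-2})$. It is therefore enough to bound the Fourier coefficients of $(1-\mathbf 1_{I_\pm})V_\pm$ for $|j-j_a|\le\sqrt N$.

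Let $c_a(\nu)$ be the Fourier coefficients of $(1-\mathbf 1_{I_+})e^{iaf}$. The measures $\sum_\nu|c_a(\nu)|^2\delta_{\nu/a}$ converge weakly to the image under $f'$ of normalized Lebesgue measure on the complement of $I_+$. Indeed, their characteristic functions converge, since $a(f(y+t/a)-f(y))\to tf'(y)$. The limit has a single atom, at $1+\sigma$.

By the Cauchy–Schwarz inequality, the squared modulus of the coefficient to be bounded is at most the mass, under these measures, of an interval of length $\gamma/\lambda$ contained in $(-\infty,1)$. It is thus uniformly small when $\lambda$, and then $p$, are large. The same argument applies to $V_-$.

Consequently $N^\beta D$ is arbitrarily close in norm to the operator $D_0$ whose entries in an active block are
$$D_0(k,l)=\frac1{4\pi^2}\int_{I_-}\!\int_{I_+}e^{ij_a(y-y')}\omega_a(y-y')\,e^{i(l_2y'+af(y'))}\,e^{-i(k_2y+af(y))}\,dy'dy,$$
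and whose inactive blocks vanish. The phases here are linear. Putting $j_{-a}=-j_a$, their frequencies are, up to sign,
$$d_-(k)=k_1-j_{k_1}+X(k),\qquad d_+(l)=l_1-j_{l_1}-Y(l).$$
Integration by parts gives
$$|D_0(k,l)|\le\gamma\,\min(\delta,|d_-(k)|^{-1})\,\min(\delta,|d_+(l)|^{-1}).\tag{4.7}$$
We have $d_-(k_*),d_+(l_*)\to-\frac12$, and $|\omega_{a_p}(t_0)|$ is bounded below. For small $\delta$, the entry $d=D_0(k_*,l_*)$ therefore satisfies
$$\delta^2/\gamma\le|d|\le\gamma\delta^2 .$$
Let $D_L$ retain only the entries with $|d_-|,|d_+|\le L$. By (4.7), $\|D_0-D_L\|\le\gamma L^{-1/2}$ and $\|D_L\|\le\gamma\delta$.

*Step 4: counting the returns.* Let $\mathcal R$ be the set of $k\in Z_-$ such that $k$ and $k^+$ lie in active blocks and $|d_-(k)|,|d_+(k^+)|\le L$. We use the fact that $a-j_a$ increases with slope at least $1$ on the active blocks of either sign.

(i) *Each block contains at most three points of $\mathcal R$, and at most three points of its image $\mathcal R^+$.* In one block, the values of $X$ on $\mathcal R$ differ by integers of size at most $2L$. At most one has modulus less than $1/2$, and the moduli of the others have ratios at most $1+4L$. Since $\lambda^{n(k)}|X(k)|\asymp N$, these other points have the same $n(k)$ if $\lambda$ is large.

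For two of them, the values $X(k^+)$ differ by at least $\lambda$, and the values $Y(k^+)$ by at most $1$. The first coordinates of their images then differ by at least $(\lambda-1)/(2\sigma)$. The condition $|d_+|\le L$ forces these coordinates to have opposite signs. So there are at most two such points. The argument for $\mathcal R^+$ is symmetric.

(ii) *If $k\in\mathcal R$ and $n(k)>3p/2$, then $k=\pm k_*$.* Suppose $k_1>0$. Then $|X(k)|\le\gamma N^{-1/2}$, and $|d_-(k)|\le L$ gives $|k_1-a_p|\le L+1$. Hence $X(k-k_*)\to0$ while $Y(k-k_*)$ stays bounded. By (4.5), $k=k_*$ for large $p$.

*Step 5: the eigenvalues.* Let $z_0$ be any of the $2p$ roots of $z_0^{2p}=dN^{-\beta}$. Write $z=z_0\zeta^{-1/(2p)}$ with $|\zeta-1|\le\frac12$. Then $|z|<1$ and $\|S(z)\|\le|z|^{-2p}\le\gamma N^\beta\delta^{-2}$.

Put $R_1=N^{-\beta}D_LS(z)$, and let $R_2$ be its compression to $\ell_2(\mathcal R)$. An index whose row and column in $R_1$ are both nonzero belongs to $\mathcal R$. Hence $\det(I-R_1)=\det(I-R_2)$ and
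$$(I-R_1)^{-1}=I+R_1+R_1\Pi_{\mathcal R}(I-R_2)^{-1}\Pi_{\mathcal R}R_1 .\tag{4.8}$$
Let $R_*$ consist of the columns $\pm k_*$ of $R_2$. By (4.7), (i) and (ii),
$$\|R_*\|\le\gamma,\qquad \|R_2-R_*\|\le\gamma\delta^2N^{-\beta}(N^\beta\delta^{-2})^{3/4}\le\gamma\delta^{1/2},$$
$$\det(I-R_*)=(1-\zeta)(1-\zeta\bar d/d).$$

One of the circles $|\zeta-1|=\frac14$ and $|\zeta-1|=\frac12$ is at distance at least $\frac18$ from both zeros. On it $\|(I-R_*)^{-1}\|\le\gamma$. Fix $\delta$ so small that $\|(I-R_*)^{-1}\|\,\|R_2-R_*\|\le\frac12$ there. By the operator Rouché theorem, $\det(I-R_1)$ has a zero inside this circle. By (4.8), $\|(I-R_1)^{-1}\|\le\gamma\delta^{-2}$ on it.

We also have $\|DS(z)-R_1\|\le\gamma\delta^{-2}\|N^\beta D-D_L\|$. By Step 3, this is as small as we wish when $L$ and then $\lambda$ are large. So (4.6) also vanishes inside the circle, and $(I-DS(z))^{-1}$ is bounded on it uniformly in $p$.

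Undoing the factorization in Step 2 bounds the resolvent of $(\Pi_0+\Pi_1Q\Pi_1)K_B$ on the corresponding $z$-contour by
$$O(N^{3\beta}\log^2N).\tag{4.9}$$
The negligible error in $Q$ therefore changes neither this bound nor the number of eigenvalues inside the contour. Thus $K_{\alpha_p}$ has an eigenvalue within $O(1/p)$ of each root $z_0$. These roots are equally spaced on a circle of radius $|dN^{-\beta}|^{1/(2p)}\to\lambda^{-\beta/2}$. □

The effect persists for finite samples with the parameter choice of [14].

**Corollary 4.2.** *Let $s>4$ and $\alpha=m^{-1/2}$, and let $T$ be the map of Theorem 4.3 for the spectral cut-off. Almost surely, as $m\to\infty$:*

*(i) the eigenvalues of the cut-off estimators $\hat K^m_\alpha$ accumulate at every point of the unit circle;*

*(ii) the Tikhonov estimators built from the same data eventually have exactly one eigenvalue in $|z|\ge\kappa$.*

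*Proof.* Here $m=N^{4s}$. The operator $\mathcal Z=(C+\alpha)^{-1/2}(C_m-C)(C+\alpha)^{-1/2}$ is an average of independent centred operators on $H$ of Hilbert–Schmidt norm at most $\gamma N^2$. By Hoeffding's inequality in Hilbert space [16] and the Borel–Cantelli lemma, almost surely $\|\mathcal Z\|_{H\to H}=O(N^{2-2s}\log^{1/2}N)$. Hence
$$\|\alpha(C_m+\alpha)^{-1}-\alpha(C+\alpha)^{-1}\|_{H\to H}=O(N^{2-2s}\log^{1/2}N).\tag{4.10}$$

(i) Take $m=\lceil\alpha_p^{-2}\rceil$. Then $N^2\in\mathbb Z+\frac14+o(1)$ and $K_\alpha=K_{\alpha_p}$ for large $p$. The projection $\Psi$ is the spectral projection of $\alpha(C+\alpha)^{-1}$ for $[0,\frac12]$, and the spectrum of this operator stays at distance at least $N^{-2}/\gamma$ from $\frac12$. By (4.10),
$$\|\hat K^m_\alpha-K_\alpha\|_{H\to H}=O(N^{4-2s}\log^{1/2}N).$$
Use the identity $z(z-K_\alpha)^{-1}=I+K_\alpha(z-K_\alpha)^{-1}$, the bound $\|K_\alpha\|_{L_2\to H}\le N^s$, and (4.9). The constants contribute only $|z-1|^{-1}=O(\log N)$. It follows that the resolvent on $H$ is $O(N^s\log^2N)$ on the contours of Step 5. The product of the two bounds tends to zero, so each contour encloses an eigenvalue of $\hat K^m_\alpha$.

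(ii) Now $\Psi=I-\alpha(C+\alpha)^{-1}$, so (4.10) bounds $\hat K_\alpha^m-K_\alpha$ directly. Apply the proof of Theorem 4.1 with $b=2$ and $\kappa^2<\theta<\kappa$. The operator $W:H\to L_2$ is bounded, and $\|K_\alpha W^{-1}\|_{L_2\to H}=O(N^{s+2})$. By the same identity, the resolvent on $H$ is $O(N^{s+2})$ for $|z|=\kappa$. The product again tends to zero. So $\hat K^m_\alpha$ has as many eigenvalues in $|z|\ge\kappa$ as $K_\alpha$, namely one. □

**Remark 4.1.** *The closest earlier result is [6, Theorem 5], which gives convergence for smooth compactly supported truncations. The case $\beta=\infty$ of Theorem 4.1 is a variant of it, and of the stochastic stability results in [3, 4]; see also [17] for a smoothed estimator near a stable equilibrium. The new statements are the necessity of smoothness and the sharp radius $\kappa^{\beta/2}$. The sharp truncations in [2, 5, 20] concern expanding or nearly linear maps, which lie outside $\mathcal U$. Theorems 4.2 and 4.3 show that such convergence does not extend to all smooth Anosov maps. Spurious eigenvalues of a different discretization, Ulam's method, were found for toral automorphisms in [3], and [8] develops residual tests for detecting spurious eigenvalues. Deducing spectral lower bounds from traces at logarithmic times is a classical idea in resonance theory (see, e.g., [9]). Here cancellations in the traces are excluded by Proposition 2.3.*

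**Remark 4.2.** *"Spurious" refers throughout to the resonances. The unit circle in Corollary 4.2 is the continuous spectrum of $K$ on $L_2$, but it carries no eigenvalue other than $1$, and correlations of smooth observables decay superexponentially for that map. Theorem 4.2 shows that the number of eigenvalues outside some disc is unbounded. It does not locate them, and the radius at which they appear for a generic map remains undetermined.*
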